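# Joint Bidding and Geographical Load Balancing without Price Distributions: How Universal Can the Routing Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Deng, Chen and Wang showed that a cloud service provider can bid optimally in day-ahead electricity markets without knowing the price distribution. Its geographical load balancing (GLB) decision still depends on that distribution. We determine the worst-case cost of removing this dependence. Regional workloads are independent. Day-ahead prices follow one unknown distribution, up to known market-specific factors, and never fall below $1/\theta$ times the expected real-time price. Suppose that capacities do not bind, and that the price factors and the ratios of bandwidth cost to price floor are bounded by a constant. Then one routing is within a factor $(\frac12+o(1))\ln\theta/\ln\ln\theta$ of the optimum for every price distribution, as $\theta\to\infty$. We construct networks on which no routing does better, so the constant $\frac12$ is sharp. Each restriction is needed. The ratio is $\Theta(\theta^{1/3})$ for identical markets with arbitrary bandwidth costs or capacities, and exactly $(1+\sqrt\theta)/2$ with arbitrary price factors. Under the same restrictions, routing from only the means and variances of the workloads loses $\Theta(\theta^{1/4})$, for any fixed bound on their coefficients of variation.**

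## I. INTRODUCTION

A cloud service provider (CSP) with several datacenters decides how to split each region's workload among them and how to bid for their electricity. Zhang, Deng, Chen and Wang [1] optimize both decisions under price and workload uncertainty. Their optimal bidding curve is *universal*, meaning that it does not depend on the distribution of the day-ahead price. Their routing uses the full distributions of both prices and workloads. In their experiments, little is lost when either distribution is replaced by another with the same mean and variance. For workloads, they propose this observation as a direction for future work [1, Secs. VIII-E and VIII-G].

We ask how far these properties extend. Can the routing be universal too? Do two moments suffice?

The first question is nontrivial even when all markets are identical. Routing pools random workloads, and the price determines which fluctuations are worth pooling. A low price makes it economical to insure against rarer bursts, and those may call for a different pattern of pooling.

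Let $\theta$ be the ratio of the expected real-time price to the lowest possible day-ahead price. A routing optimized for the geometric mean of these two prices loses at most a factor $\sqrt\theta$. We know of no better earlier guarantee and of no earlier lower bound. Our results concern independent workloads and markets that share one price distribution up to known factors. The rebate factor is fixed, and bids are optimal for the loads that the routing creates. We call an instance *balanced* if its capacities do not bind and its price factors and bandwidth costs are bounded as in Sec. III.

▷ In Sec. IV, we construct identical-market networks on which every routing loses $(\frac12-o(1))\ln\theta/\ln\ln\theta$ for some price distribution. Knowing any fixed number of price moments does not help.

▷ In Sec. V, we give a routing that matches this bound, including its leading constant, on every balanced instance. The guarantee does not depend on the number of datacenters, the topology, or the workload distributions.

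▷ In Sec. VI, we show that the loss is polynomial in $\theta$ without balance. We find its order for identical markets and its exact value in general.

▷ In Sec. VII, we show that two workload moments do not suffice in the worst case. On balanced instances with a fixed bound on the coefficients of variation, the best ratio is $\Theta(\theta^{1/4})$.

For routing on balanced instances, ignorance of the price distribution is therefore exponentially cheaper than ignorance of the workload distributions.

## II. ELECTRICITY MARKET PRELIMINARY

**Settlement.** We use the market model of [1]. A datacenter has a bounded random demand $V\ge0$ and obtains $q\geq 0$ units at the day-ahead price $p$. A shortfall is bought at the expected real-time price $\mu$. A surplus is refunded at $\beta p$, where $\beta\in[0,1)$. The least expected cost at price $p$ is

$$\phi_p(V)=\min_{q\ge0}\big\{pq-\beta p\,\mathbb E(q-V)^++\mu\,\mathbb E(V-q)^+\big\}.\tag{1}$$

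One non-increasing bidding curve attains this minimum at every $p$ [1, Theorem 2 and its extension]. For $p\ge\mu$ the minimum is $\mu\,\mathbb EV$, so we replace such prices by $\mu$.

**Cost as a Tail Average.** For $\delta\in(0,1]$, let

$$\mathsf{CVaR}_\delta(V)=\min_{q\in\mathbb R}\{q+\mathbb E(V-q)^+/\delta\}.$$

This is the mean of the top $\delta$-fraction of the outcomes of $V$, and the minimum is attained at some $q\ge0$. It is monotone, subadditive and positively homogeneous in $V$, and non-increasing in $\delta$ [5]. It lies between $\mathbb EV$ and $\mathbb EV/\delta$.

Substituting $(q-V)^+=q-V+(V-q)^+$ in (1) gives, for $0<p\le\mu$,

$$\phi_p(V)=\beta p\,\mathbb EV+(1-\beta)p\,\mathsf{CVaR}_{\delta(p)}(V),\qquad \delta(p)=\frac{(1-\beta)p}{\mu-\beta p}.\tag{2}$$

In particular, $p\,\mathbb EV\le\phi_p(V)\le\mu\,\mathbb EV$. As $p$ increases over $[\mu/\theta,\mu]$, the *level* $\delta(p)$ increases continuously over $[1/D,1]$, where

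$$D=\frac{\theta-\beta}{1-\beta}.$$

For fixed $\beta$, we have $D=\Theta(\theta)$.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Workload and Geographical Load Balancing

There are $N$ regions, each with a datacenter. The workloads $U_i\ge0$ are independent and bounded, with means $m_i$ and total mean $M>0$. We ignore regions whose workload is zero, but keep their datacenters.

Region $i$ may use the datacenters in a set $\Gamma_i\ni i$. A *base routing* is a nonnegative matrix $\alpha$ whose $i$-th row is supported on $\Gamma_i$ and sums to one. Datacenter $j$ receives the load

$$V_j(\alpha)=\sum_i\alpha_{ij}U_i.$$

A *feasible routing* also meets the local service requirements $\alpha_{ii}\ge\lambda_i$. It meets any capacity constraints $\sum_i\alpha_{ij}\bar u_i\le C_j$ as well, where $\bar u_i$ is a given upper bound on $U_i$. We assume that a feasible routing exists. The bandwidth cost is $\mathsf{BCost}(\alpha)=\sum_{i,j}z_{ij}\alpha_{ij}m_i$, with $z_{ij}\ge0$.

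### B. Electricity Market Prices

Market $j$ has a known factor $c_j\ge1$. Its expected real-time price is $c_j\mu$ and its day-ahead price is $c_jP_j$. All the $P_j$ have the same unknown distribution $G$ on $[\mu/\theta,\infty)$, where $\theta>1$. As in [1], day-ahead prices, real-time prices and workloads are independent.

Some link between the markets is necessary. If their distributions were unrelated, an adversary could make one of many markets cheap and force a ratio near $\theta$.

Under optimal bidding, the expected total cost is $\mathbb E_{P\sim G}\,C(\alpha,P)$, where

$$C(\alpha,p)=\sum_jc_j\phi_p(V_j(\alpha))+\mathsf{BCost}(\alpha).$$

Let $C^*(p)$ be the minimum of $C(\alpha,p)$ over feasible routings.

### C. Problem Formulation

The *ratio* of a feasible routing is

$$\rho(\alpha)=\sup_G\frac{\mathbb E_G\,C(\alpha,P)}{\min_{\alpha'}\mathbb E_G\,C(\alpha',P)}=\sup_{p\in[\mu/\theta,\mu]}\frac{C(\alpha,p)}{C^*(p)}.$$

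The denominator in the middle is the optimum of [1] when $G$ is known. The equality holds because that optimum is at least $\mathbb E_GC^*(P)$, and because $G$ may be a point mass. Since $C$ is convex in $\alpha$, randomizing the routing does not help.

An instance is **$\kappa$-balanced** if it has no capacity constraints, $c_j\le\kappa$ for all $j$, and $z_{ij}\le\kappa\mu/\theta$ for all $i,j$. It is **plain** if it has no capacity constraints and $c_j=1$, $z_{ij}=0$ and $\lambda_i=0$ throughout. Plain instances are $\kappa$-balanced for every $\kappa\ge1$.

**Theorem 1:** *Fix $\beta\in[0,1)$ and $\kappa\ge1$. As $\theta\to\infty$,*

$$\sup_{\kappa\text{-balanced instances}}\ \inf_\alpha\ \rho(\alpha)=\Big(\frac12+o(1)\Big)\frac{\ln\theta}{\ln\ln\theta}.$$

*The lower bound holds on plain instances with $N=O(\ln^2\theta)$ and $|\Gamma_i|\le3$.*

We prove the two directions in Secs. IV and V. For a nonnegative vector $v$, write

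$$v(\Gamma_i)=\sum_{j\in\Gamma_i}v_j,\qquad |v|=\sum_jc_jv_j.$$

Define

$$F_\delta(\alpha)=\sum_jc_j\,\mathsf{CVaR}_\delta(V_j(\alpha)),$$

and let $F_\delta^*$ be its minimum over base routings. Then $F^*_\delta\ge M$, and $F^*_\delta$ is non-increasing in $\delta$.

## IV. A LOWER BOUND FOR UNIVERSAL ROUTING

### A. The Pair Network

Take $L\ge2$ *hubs*, which are datacenters whose own regions have no workload. For each pair $\{a,b\}$ of hubs, add a region that may use hub $a$, hub $b$, or its own datacenter. The instance is plain and $N=L(L+1)/2$.

The two hub shares of a region sum to at most one. Hence

$$\sum_k\sum_{l\ne k}\big(1-\alpha_{\{k,l\},k}\big)\ge\binom L2 ,$$

and every routing has a hub $k$ with

$$\sum_{l\ne k}\big(1-\alpha_{\{k,l\},k}\big)\ge\frac{L-1}2.\tag{3}$$

Moreover, no datacenter other than hub $k$ can serve two of the regions that contain $k$. We choose workloads so that, for each $k$, some price rewards pooling precisely those regions.

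### B. Proof of the Lower Bound in Theorem 1

Put

$$A=\lceil\ln\ln D\rceil,\qquad L=\Big\lfloor\frac{\ln D}{\ln(A^2\ln D)}\Big\rfloor-1,\qquad Q=A^2L.$$

For large $D$, we have $Q^{L+1}\le D$ and $L=(1-o(1))\ln\theta/\ln\ln\theta$.

A *burst of type $b$* has size $s_b=A^b$ and occurs with probability $\varepsilon_b=Q^{-b-1}$. The workload of region $\{a,b\}$ is a burst of type $a$ plus a burst of type $b$. All bursts are independent. Each $\varepsilon_k$ lies in $[1/D,1]$, so it is the level of an admissible price.

**Cost of an Arbitrary Routing.** Choose $k$ as in (3) and set $\delta=\varepsilon_k$. A share $x$ of a type-$k$ burst has $\mathsf{CVaR}_\delta$ equal to $xs_k$. Outside hub $k$, these shares lie in distinct datacenters. Therefore

$$F_\delta(\alpha)\ge s_k(L-1)/2.\tag{4}$$

**Cost of a Routing That Knows $k$.** Send each region to its largest endpoint that is at most $k$. If it has no such endpoint, serve it locally. We bound the cost by subadditivity.

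There are at most $L$ bursts of each type. Using $\mathsf{CVaR}_\delta(V)\le\mathbb EV/\delta$, all bursts of types above $k$ cost at most

$$\sum_{b>k}\frac{Ls_b\varepsilon_b}{\varepsilon_k}\le Ls_k\sum_{d\ge1}(AL)^{-d}\le\frac{2s_k}A.$$

The remaining bursts are at hubs $b\le k$. Hub $b$ has one burst of each type $a<b$, and these total at most $s_b/(A-1)$. It also has at most $L$ bursts of type $b$. Let $X$ count those that occur, and put $h=k-b+1$. Since $(X-h)^+\le\binom X{h+1}$,

$$\mathsf{CVaR}_\delta(X)\le h+\frac{(L\varepsilon_b)^{h+1}}{\varepsilon_k}\le h+Q^{\,k+1-b(k-b+2)}A^{-4}\le h+A^{-4}.$$

The last step uses $b(k-b+2)-(k+1)=(b-1)(k-b+1)\ge0$. Summing over the hubs, with $d=k-b$, gives

$$F^*_\delta\le\frac{2s_k}A+s_k\sum_{d\ge0}A^{-d}\Big(d+1+A^{-4}+\frac1{A-1}\Big)=s_k\big(1+O(1/A)\big).$$

Also $M\le L\sum_bs_b\varepsilon_b\le A^{-2}$. By (2) and (4),

$$\rho(\alpha)\ge\frac{(1-\beta)F_\delta(\alpha)}{\beta M+(1-\beta)F^*_\delta}\ge(1-o(1))\frac L2.\qquad\blacksquare$$

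**Remarks.** (i) *Price moments do not help.* Let $p_k$ be the price with level $\varepsilon_k$, and fix an integer $s$. For large $T$, let $\xi_k$ be the signed measure on $\{T,2T,\dots,(s+1)T\}$ whose moments of orders $0,1,\dots,s$ are $0,-p_k,\dots,-p_k^s$. Inverting a Vandermonde matrix shows that its weights are $O(1/T)$.

Choose a positive measure $\zeta$ on these points, of mass $O(1/T)$, that dominates every $|\xi_k|$. Add $\xi_k+\zeta$ to the unit mass at $p_k$ and normalize. The resulting $L$ distributions share their first $s$ moments. As $T\to\infty$, their costs converge uniformly in $\alpha$ to $C(\alpha,p_k)$. So the lower bound also holds for a CSP that knows these moments.

(ii) Atoms are used only for convenience. Small smooth perturbations of the workloads and prices change all costs by arbitrarily little.

## V. AN ASYMPTOTICALLY OPTIMAL UNIVERSAL ROUTING

### A. Reduction and Approach Sketch

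Fix a $\kappa$-balanced instance. Given a base routing $\alpha$, let $\hat\alpha$ keep the fraction $\lambda_i$ of each workload local and split the rest according to $\alpha$. Then $\hat\alpha$ is feasible, and

$$\rho(\hat\alpha)\le\sup_{\delta\in[1/D,1]}\frac{F_\delta(\alpha)}{F^*_\delta}+2\kappa+1.\tag{5}$$

To see this, use $V_j(\hat\alpha)\le\lambda_jU_j+V_j(\alpha)$ in (2). With $\delta=\delta(p)$,

$$C(\hat\alpha,p)\le2\kappa pM+(1-\beta)p\sum_jc_j\lambda_j\mathsf{CVaR}_\delta(U_j)+(1-\beta)pF_\delta(\alpha).$$

The optimum $C^*(p)$ is at least $pM$, at least the middle term, and at least $(1-\beta)pF^*_\delta$. This proves (5).

Averaging the optimal routings for different levels is not enough, since each may be very expensive at the other levels. We instead summarize each optimum by $N$ numbers and combine the summaries.

The *profile* at level $\delta$ is the vector

$$v_j=\mathsf{CVaR}_\delta(V_j(\alpha^\circ)),$$

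where $\alpha^\circ$ is a base routing that minimizes $F_\delta$. Thus $|v|=F^*_\delta$ and $v(\Gamma_i)\ge m_i>0$. We say that a base routing $\alpha$ **fits $v$ into $u$** on a set $I$ of regions if

$$\alpha_{ij}\,v(\Gamma_i)\le u_j\qquad\text{for all }i\in I\text{ and all }j.$$

When $I$ is omitted, it is the set of all regions.

The first proposition transfers the benefit of pooling from $\alpha^\circ$ to any routing that fits its profile.

**Proposition 1:** *Let $v$ be the profile at level $\delta$. There are random variables $Y_i$, each a function of $U_i$, with $0\le Y_i\le\min\{U_i,v(\Gamma_i)\}$ and the following properties.*

*(a) $\sum_i\mathbb E(U_i-Y_i)\le\delta F^*_\delta$.*

*(b) If $\delta\le e^{-2}$ and $\alpha$ fits $v$ into $u\ge0$ on $I$, then for every $\delta'\in(0,1]$,*

$$\sum_jc_j\,\mathsf{CVaR}_{\delta'}\Big(\sum_{i\in I}\alpha_{ij}Y_i\Big)\le4\,\frac{\ln(1/\delta')}{\ln(1/\delta)}\,|u|+4\kappa F^*_\delta.$$

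The factor $4$ would spoil the leading constant. The next proposition has no such factor, and is effective when the total mean is small.

**Proposition 2:** *If $Z$ is a finite sum of independent random variables in $[0,u]$, then $\mathsf{CVaR}_\delta(Z)\le u+\sqrt{2/\delta}\;\mathbb EZ$.*

Both are proved in the Appendix. The third proposition is the source of the constant $\frac12$.

**Proposition 3:** *Let $t^1,\dots,t^n$ be nonnegative vectors with $n\ge2$ and $t^k(\Gamma_i)>0$ for all $i,k$. Put $t=\sum_kt^k$. One base routing fits $t^k$ into $(t+t^k)/2$ for every $k$.*

*Proof:* Fix a region $i$ and write $a_k=t^k(\Gamma_i)$. Let $k_1,k_2$ index the largest and second largest of these numbers, and let $y=a_{k_2}/a_{k_1}\le1$. Put $x_{k_1}=1-y/2$, $x_{k_2}=y/2$, and $x_l=0$ otherwise. Define

$$\alpha_{ij}=\sum_lx_l\,\frac{t^l_j}{a_l},\qquad j\in\Gamma_i.\tag{6}$$

This row sums to one. We claim that $x_la_k/a_l\le\frac12$ whenever $l\ne k$.

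- For $l=k_2$, the expression equals $a_k/(2a_{k_1})\le\frac12$.
- For $l=k_1$, it is at most $(1-y/2)y\le\frac12$.
- For all other $l$, it is zero.

Since $x_k\le1$, we obtain $\alpha_{ij}a_k\le t^k_j+\frac12\sum_{l\ne k}t^l_j=(t_j+t^k_j)/2$. ∎

### B. The Routing

Assume that $D$ is large, and put

$$x=\ln D,\qquad g=\frac x{\ln^2x},\qquad L=\Big\lceil\frac x{\ln g}\Big\rceil,\qquad J=\lceil\log_2x\rceil,\qquad B=\ln x.$$

**Algorithm 1** (Universal routing)

1. Form $L$ *fine* levels $g^{-k}$, $k=0,\dots,L-1$, each with weight $1$.
2. Form $J$ *coarse* levels $e^{-2^a}$, $a=1,\dots,J$, each with weight $B$.
3. At each level, compute the profile $v$. If the level has weight $b$, form the vector $b\,v/|v|$.
4. Apply (6) to these vectors to obtain $\alpha$, and return $\hat\alpha$.

Step 3 solves one convex routing problem per level. The algorithm never uses $G$.

### C. Proof of the Upper Bound in Theorem 1

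Let $W=L+BJ$ be the total weight. By Proposition 3 and rescaling, $\alpha$ fits the profile $v$ of each level of weight $b$ into a vector $u$ with

$$|u|=\frac{W+b}{2b}\,|v|.\tag{7}$$

If $\delta>e^{-2}$, then $F_\delta(\alpha)\le\kappa M/\delta\le8\kappa F^*_\delta$. Now fix $\delta\in[1/D,e^{-2}]$. There are a fine level $\delta_f$ and a coarse level $\delta_c$ with

$$\delta\le\delta_f\le g\delta,\qquad\delta\le\delta_c\le\sqrt\delta.$$

Both $F^*_{\delta_f}$ and $F^*_{\delta_c}$ are at most $F^*_\delta$. Mark the profiles, the vectors in (7), and the variables of Proposition 1 at these levels by $f$ and $c$. Split each workload as

$$U_i=Y_i^c+Z_i+R_i,\qquad Z_i=\min\{U_i-Y^c_i,\ v^f(\Gamma_i)\}.$$

We bound the contribution of each part to $F_\delta(\alpha)$.

**The Part $Y^c$.** We have $\delta_c\le e^{-2}$ and $\ln(1/\delta)\le2\ln(1/\delta_c)$. By Proposition 1(b) and (7), this part contributes at most

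$$8|u^c|+4\kappa F^*_\delta\le(4W/B+4+4\kappa)F^*_\delta.$$

**The Part $Z$.** For each $j$, the variables $\alpha_{ij}Z_i$ are independent and lie in $[0,u^f_j]$. Proposition 1(a) gives

$$\sum_i\mathbb EZ_i\le\delta_cF^*_{\delta_c}\le\sqrt\delta\,F^*_\delta.$$

By Proposition 2 and (7), this part contributes at most

$$|u^f|+\kappa\sqrt2\,F^*_\delta\le\Big(\frac{W+1}2+\kappa\sqrt2\Big)F^*_\delta.$$

**The Part $R$.** We have $0\le R_i\le(U_i-v^f(\Gamma_i))^+\le U_i-Y_i^f$. By Proposition 1(a), this part contributes at most

$$\frac\kappa\delta\sum_i\mathbb ER_i\le\kappa gF^*_\delta.$$

Adding the three bounds and applying (5) yields

$$\rho(\hat\alpha)\le\frac W2+\frac{4W}B+\kappa(g+12)+1.$$

Finally, $W=(1+o(1))x/\ln x$, $B\to\infty$, and $g=o(x/\ln x)$. Since $x=\ln\theta+O(1)$, the bound is $(\frac12+o(1))\ln\theta/\ln\ln\theta$. ∎

## VI. IMPACTS OF PRICE SPREAD, BANDWIDTH COST AND CAPACITY

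Each of the three conditions that define balance is needed for a sub-polynomial ratio.

**Theorem 2:** *Let $\theta>1$ and $\beta\in[0,1)$.*

*(i) Over all instances of Sec. III, $\sup\inf_\alpha\rho(\alpha)=(1+\sqrt\theta)/2$. The lower bound needs neither bandwidth costs nor capacities.*

*(ii) Over instances with all $c_j=1$,*

$$\frac{1-\beta}4\,\theta^{1/3}\le\sup\inf_\alpha\rho(\alpha)\le\theta^{1/3}+1.$$

*The lower bound holds with bandwidth costs alone, and also with capacities alone.*

*Proof:* Normalize $\mu=1$. By (1), both $C(\alpha,\cdot)$ and $C^*$ are nonnegative, concave and non-decreasing on $[0,1]$. Hence $C(\alpha,p)/p$ and $C^*(p)/p$ are non-increasing.

*Upper bound in (i).* Let $\alpha^1$ and $\alpha^2$ be optimal at prices $1/\theta$ and $1$. For $w\in[0,1]$ and $p\in[1/\theta,1]$,

$$C(w\alpha^1+(1-w)\alpha^2,p)\le w\theta p\,C^*(1/\theta)+(1-w)C^*(1).$$

The right side is affine in $p$ and $C^*$ is concave, so it suffices to compare them at the two endpoints. Put

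$$a=\frac{C^*(1)}{C^*(1/\theta)}\in[1,\theta],\qquad x=a-1,\qquad y=\frac\theta a-1,\qquad w=\frac x{x+y}.$$

Both endpoint ratios equal $1+xy/(x+y)\le1+\sqrt{xy}/2$. Since $(1+\sqrt{xy})^2\le(1+x)(1+y)=\theta$, the bound follows.

*Upper bound in (ii).* Let $\alpha$ be optimal at $p_0=\theta^{-2/3}$. For $p\in[1/\theta,\theta^{-1/3}]$, the monotonicity properties above give a ratio of at most $\theta^{1/3}$. For larger $p$,

$$C(\alpha,p)\le M+\mathsf{BCost}(\alpha)\le\theta^{1/3}pM+C^*(p_0)\le(\theta^{1/3}+1)C^*(p).$$

*Lower bounds.* We use a single hub and take $\lambda_i=0$. Every region may use the hub or its own datacenter. A *class $(s,\varepsilon)$* consists of $n$ regions, each with workload $s/n$ with probability $\varepsilon$ and zero otherwise. Its *share* is the average fraction of these workloads sent to the hub. We let $n\to\infty$ and use three facts.

- Served locally, the class costs at most $ps$.
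- If $\varepsilon\le\delta(p)$, local service costs exactly $1$ per unit of mean load, by (2).
- Sent entirely to a hub with factor $c$, the class has electricity cost tending to $cps\varepsilon$, by the law of large numbers.

For (i), take the class $(1,1/D)$. The hub has factor $\sqrt\theta$ and all other factors are $1$. With share $x$, the limiting ratio at price $1/\theta$ is at least $(1-x)\sqrt\theta+x$. At price $1$, it is $(1-x)+x\sqrt\theta$. These average to $(1+\sqrt\theta)/2$.

For (ii), let $y=\theta^{1/3}$, $p_1=y^{-3}$, $p_2=y^{-1}$ and $\varepsilon_k=\delta(p_k)$. Note that $(1-\beta)p_k\le\varepsilon_k\le p_k$.

*Bandwidth alone.* Take the class $(1,\varepsilon_2)$, with unit bandwidth cost $1/y$ to the hub and zero locally.

- If its share is at least $\frac12$, the cost at $p_1$ is at least $\varepsilon_2/(2y)$, while $C^*(p_1)\le y^{-3}$.
- Otherwise, the cost at $p_2$ is at least $\varepsilon_2/2$, while $C^*(p_2)\le2\varepsilon_2/y+o(1)$.

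*Capacity alone.* Take the classes $(y,\varepsilon_1)$ and $(1,\varepsilon_2)$. Set $\bar u_i=y/n$ for all their regions and give the hub capacity $y$. The two shares then sum to at most one, and either class fits alone.

- If the first share is at most $\frac12$, the cost at $p_1$ is at least $y\varepsilon_1/2$. Pooling the first class gives $C^*(p_1)\le2y^{-3}+o(1)$.
- Otherwise, the cost at $p_2$ is at least $\varepsilon_2/2$. Pooling the second class gives $C^*(p_2)\le2y^{-2}+o(1)$.

In all four cases, the limiting ratio is at least $(1-\beta)y/4$. ∎

## VII. ROUTING FROM TWO MOMENTS OF THE WORKLOADS

Suppose now that the routing may use only the means $m_i$ and standard deviations $\sigma_i$ of the workloads, with $\sigma_i\le\nu m_i$. To isolate the loss due to routing, we still let each datacenter bid optimally for its true load. Put

$$K=\min\{D,\ 1+\nu\sqrt{D-1}\}.$$

For every $\delta\ge1/D$, we have $\mathsf{CVaR}_\delta(U_i)\le Km_i$. The first term of the minimum comes from $m_i/\delta$. The second comes from the Cauchy–Schwarz bound $m_i+\sigma_i\sqrt{1/\delta-1}$ on the mean of the top $\delta$-fraction.

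**Theorem 3:** *(i) On every $\kappa$-balanced instance with $\sigma_i\le\nu m_i$, there is a routing with ratio at most $13\kappa\sqrt K$ that depends on the workloads only through their means.*

*(ii) If $K\ge4$, there is a family of plain instances that share the same network, means and variances, with $\sigma_i\le\nu m_i$. Every routing costs at least $(1-\beta)(\sqrt K-2)/4$ times the optimum on one of them, even when the day-ahead price is the known constant $\mu/\theta$.*

For fixed $\beta$, $\kappa$ and $\nu>0$, the best ratio is therefore $\Theta(\theta^{1/4})$.

*Proof:* (i) Let $t$ maximize $\sum_im_i\ln t(\Gamma_i)$ subject to $t\ge0$ and $|t|=1$. Set $\alpha_{ij}=t_j/t(\Gamma_i)$ for $j\in\Gamma_i$.

If $\delta>e^{-2}$, then $F_\delta(\alpha)\le\kappa\min\{K,e^2\}M\le e\kappa\sqrt K\,F^*_\delta$.

Otherwise, let $v$ be the profile at level $\delta$ and write $F=F^*_\delta$. First-order optimality of $t$ in the direction $v/F-t$ gives

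$$\sum_im_i\frac{v(\Gamma_i)}{F\,t(\Gamma_i)}\le M.$$

Let $I=\{i:v(\Gamma_i)\le\sqrt K\,F\,t(\Gamma_i)\}$. The regions outside $I$ have total mean at most $M/\sqrt K$, so they contribute at most $\kappa\sqrt K\,M$.

On $I$, the routing fits $v$ into $\sqrt K\,Ft$. By Proposition 1, the parts $Y_i$ contribute at most $(4\sqrt K+4\kappa)F$, and the parts $U_i-Y_i$ at most $\kappa F$. Thus $F_\delta(\alpha)\le10\kappa\sqrt K\,F$. Now apply (5).

(ii) Use the pair network with $L=\lfloor\sqrt K\rfloor$, and let $\delta=1/D$ and $\nu_0=\min\{\nu,\sqrt{D-1}\}$. For $\varepsilon\le\delta$, consider the distribution with values

$$1+\nu_0\sqrt{\frac{1-\varepsilon}\varepsilon}\ \text{ with probability }\varepsilon,\qquad1-\nu_0\sqrt{\frac\varepsilon{1-\varepsilon}}\ \text{ otherwise.}$$

It is nonnegative, with mean $1$ and variance $\nu_0^2$. Call it *bursty* when $\varepsilon=\delta$, in which case its upper value is $K$. Call it *calm* when $\varepsilon$ is very small. Its $\mathsf{CVaR}_\delta$ tends to $1$ as $\varepsilon\to0$.

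In instance $k$, the regions containing $k$ are bursty and the other pair regions are calm. For the hub $k$ given by (3), we have $F_\delta(\alpha)\ge K(L-1)/2$.

For comparison, send the bursty regions to hub $k$ and serve the others locally. Each bursty workload is at most $1$ plus $K$ times an indicator of probability $\delta$. The sum $X$ of these indicators satisfies

$$\mathsf{CVaR}_\delta(X)\le1+\mathbb E\tbinom X2/\delta\le1+L^2\delta/2\le3/2.$$

Hence $F^*_\delta\le\binom L2(1+o(1))+3K/2\le2K$ when the calm $\varepsilon$ is small enough. By (2) and $M\le F^*_\delta$, the cost ratio is at least $(1-\beta)(L-1)/4$. ∎

## VIII. RELATED WORK

**GLB and Electricity Procurement.** Price-aware routing goes back to Qureshi *et al.* [2], and Camacho *et al.* [3] combine it with market participation. The closest work is [1], from which we take the cost model and the optimal bidding curve. Recent fleet scheduling by Zhou and Cavraro [4] takes day-ahead prices and workloads as given. These works do not bound the loss of a routing that must serve every price distribution.

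**Universal and Simultaneous Approximation.** Jia *et al.* [6] prove an $\Omega(\sqrt n)$ lower bound for universal set cover on $n$ elements. Our pair network is a set system of the kind used for such bounds. In Sec. IV, however, the adversary cannot choose the active regions. All scenarios are encoded in one product distribution, and the price selects among them.

Solving at geometrically spaced parameters and combining the solutions is a standard method in simultaneous optimization [7]–[9]. Those works treat symmetric functions of a deterministic cost vector or concave edge costs. Our objective is a sum of tail averages of independent sums, and Propositions 1–3 supply the combination step for it.

**Sums of Independent Random Variables.** The proof of Proposition 1 uses the stopping argument of Hoffmann-Jørgensen [10] and the entropic bound on CVaR [13]. Describing an independent sum by additive per-variable quantities follows Latała [11] and the effective-bandwidth method [12]. Routing in proportion to one weight per server is also known [14]. The first-order inequality in Theorem 3(i) is the competitive optimality of the log-optimal portfolio [15].

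**Risk Pooling and Moment Information.** Eppen [16] quantifies the benefit of pooling newsvendor demands, and Scarf [17] solves the single-location problem from two moments. Foussoul and Goyal [18] study a multi-location version with a worst-case cost objective, in which demand is assigned after it is observed. Theorem 3 concerns fixed routing fractions and compares with the optimum for the true distribution. Cristi, Russo and Zhang [19] prove limits on moment information in other stochastic optimization problems.

## IX. CONCLUDING REMARKS

The universality of the bidding curve in [1] cannot be extended to routing with only a constant loss. On balanced instances, the worst-case loss is $(\frac12+o(1))\ln\theta/\ln\ln\theta$. It becomes polynomial when any condition of balance is dropped, or when only two workload moments are available.

These are worst-case results, and Theorem 1 is asymptotic. They do not contradict the three-datacenter experiments of [1], where by default 70% of each workload stays local. Indeed, if $\lambda_i\ge\lambda>0$ for all $i$ and local service is feasible and has no bandwidth cost, then serving everything locally has ratio at most $1/\lambda$. We have not determined the leading constants in Theorems 2(ii) and 3, or the corresponding ratios for dependent workloads.

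## APPENDIX

### A. Proof of Proposition 1

Let $\alpha^\circ$ be the routing that defines $v$, and write $V_j=V_j(\alpha^\circ)$. Put

$$Y_{ij}=\min\{\alpha^\circ_{ij}U_i,\ v_j\},\qquad Y_i=\sum_{j\in\Gamma_i}Y_{ij},\qquad S_j=\sum_iY_{ij}.$$

The stated bounds on $Y_i$ are immediate. A datacenter with $v_j=0$ has no load almost surely, and we omit it from the sums involving $v_j$.

**Part (a).** Let $q_j\in[0,v_j]$ attain the minimum defining $\mathsf{CVaR}_\delta(V_j)$. Then $\mathbb E(V_j-q_j)^+=\delta(v_j-q_j)$, and so

$$\mathbb E(V_j-v_j)^+\le\delta v_j,\qquad\Pr(V_j>v_j)\le\delta.\tag{8}$$

The second bound is Markov's inequality if $q_j<v_j$. If $q_j=v_j$, the probability is zero.

Since $\sum_i(\alpha^\circ_{ij}U_i-v_j)^+\le(V_j-v_j)^+$,

$$\sum_i\mathbb E(U_i-Y_i)=\sum_{j}\sum_i\mathbb E(\alpha^\circ_{ij}U_i-v_j)^+\le\delta\sum_jv_j\le\delta F^*_\delta.$$

**Part (b).** Put $r=\ln(1/\delta)\ge2$. For bounded $Y\ge0$ and $w>0$, define

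$$H(Y,w)=w\ln\mathbb Ee^{Y/w}\ge0.$$

This function is additive over independent summands at a fixed $w$. It is non-increasing in $w$, by Jensen's inequality. It satisfies $H(aY,aw)=aH(Y,w)$ for $a>0$. For arbitrarily dependent summands, Hölder's inequality gives

$$H\Big(\sum_lX_l,\sum_lw_l\Big)\le\sum_lH(X_l,w_l).\tag{9}$$

We also have

$$\mathsf{CVaR}_{\delta'}(Y)\le w\ln(1/\delta')+H(Y,w).\tag{10}$$

For (10), take $q=H(Y,w)+w\ln(1/\delta')-w$. The inequality $x^+\le we^{x/w-1}$ gives $\mathbb E(Y-q)^+\le w\delta'$.

*Step 1: one datacenter of $\alpha^\circ$.* We claim that

$$\Pr(S_j>2kv_j)\le\delta^k,\qquad k=0,1,2,\dots$$

Suppose that $S_j>2(k+1)v_j$. Consider the first index at which the partial sum of the $Y_{ij}$ exceeds $2kv_j$. That partial sum is at most $(2k+1)v_j$, so the remaining summands total more than $v_j$.

Given the index, those summands are independent of the earlier ones, and their sum is at most $V_j$. By (8), they exceed $v_j$ with conditional probability at most $\delta$. The claim follows by induction.

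Consequently,

$$\mathbb Ee^{rS_j/(4v_j)}\le\sum_{k\ge0}e^{r(k+1)/2}e^{-rk}=\frac{e^{r/2}}{1-e^{-r/2}}\le e^r.$$

That is, $H(S_j,4v_j/r)\le4v_j$.

*Step 2: summing over regions.* Let $h_i=H(Y_i,4v(\Gamma_i)/r)$. By (9), monotonicity in $w$, and independence across regions,

$$\sum_ih_i\le\sum_j\sum_iH(Y_{ij},4v_j/r)=\sum_jH(S_j,4v_j/r)\le4F^*_\delta.$$

*Step 3: transfer to $\alpha$.* If $u_j=0$, the fitting condition forces $\alpha_{ij}=0$ for all $i\in I$. Otherwise, for $i\in I$ with $\alpha_{ij}>0$, that condition gives

$$H(\alpha_{ij}Y_i,4u_j/r)=\alpha_{ij}H\big(Y_i,4u_j/(r\alpha_{ij})\big)\le\alpha_{ij}h_i.$$

By (10) and independence,

$$\mathsf{CVaR}_{\delta'}\Big(\sum_{i\in I}\alpha_{ij}Y_i\Big)\le\frac{4u_j}r\ln(1/\delta')+\sum_{i\in I}\alpha_{ij}h_i.$$

Multiply by $c_j$ and sum over $j$. Since $\sum_jc_j\alpha_{ij}\le\kappa$, Step 2 completes the proof. ∎

### B. Proof of Proposition 2

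For $z\in[0,1]^n$,

$$\Big(\sum_az_a-1\Big)^+\le\sum_{a<b}z_az_b.$$

Indeed, $\sum_{a<b}z_az_b-\sum_az_a+1$ is affine in each coordinate. At a vertex with $k$ ones, it equals $(k-1)(k-2)/2\ge0$.

We may assume that $\mathbb EZ>0$. Put $x=\mathbb EZ/\sqrt{2\delta}$. Apply the inequality to the summands of $Z$ divided by $u+x$. By independence,

$$\mathbb E(Z-u-x)^+\le\frac{(\mathbb EZ)^2}{2(u+x)}\le\frac{(\mathbb EZ)^2}{2x}=\delta x.$$

Taking $q=u+x$ in the definition of CVaR gives

$$\mathsf{CVaR}_\delta(Z)\le u+2x=u+\sqrt{2/\delta}\;\mathbb EZ.\qquad\blacksquare$$
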